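\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\packit}{\textsc{PackIt!}}

\title[Unit Propagation in Encodings of \packit]{The Cost of Unit Propagation\\ in SAT Encodings of \packit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garrison, Heule, and Subercaseaux found perfect games of \packit{} on $n\times n$ grids using a SAT encoding with $O(n^3)$ clauses. We determine how far this exponent can be lowered for encodings over their row and column variables, with arbitrary auxiliary variables. The answer depends on what unit propagation must do. Their encoding \emph{prevents collisions}: propagation denies a row or column to a rectangle as soon as using it would put two rectangles on one cell. For a set of integers $n$ of density $1/4$, we construct a \packit{} rectangle selection for which every encoding with this property has $\Omega(n^3)$ clauses, regardless of their width. If propagation only has to \emph{detect} that two rectangles have claimed the same cell, then $n^{2+o(1)}$ clauses suffice for any $O(n)$ rectangles, and the exponent $2$ is optimal.
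\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Whether a SAT solver can finish a combinatorial puzzle often depends on how the puzzle is encoded, and yet we seldom know if an encoding is as small as possible. Sharp lower bounds are mostly confined to basic constraints such as at-most-one~\cite{KSV} and parity~\cite{EKMS}, and asymptotic savings are still being found for constraints as familiar as disjointness of intervals~\cite{Sub}. For packing $K$ rectangles into an $n\times n$ grid, the order encoding of Soh et al.~\cite{Soh} uses $O(K^2n)$ clauses. So does the encoding that Garrison, Heule, and Subercaseaux~\cite{GHS} designed for the game \packit, where $K=\Theta(n)$. This paper studies the limits of the latter.

\subsection{Definition of the encoding problem}

Turn $t$ of \packit{} places a rectangle of area $t$ or $t+1$ on free cells of the grid. In the second case we say the turn is \emph{expanded}. A game is \emph{perfect} if it covers every cell. Write $T_k=k(k+1)/2$. A perfect game on the $n\times n$ grid has $K(n)=\max\{k : T_k\le n^2\}=\sqrt2\,n+O(1)$ turns, of which $\gamma(n)=n^2-T_{K(n)}$ are expanded~\cite{GHS}.

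An \emph{instance} consists of $n$ and a list of dimensions $(h_t,v_t)$, each at most $n$, for $t\in[K]=\{1,\dots,K\}$. It is a \emph{valid selection} if $h_tv_t\in\{t,t+1\}$ for all $t$ and $\sum_t h_tv_t=n^2$. A \emph{packing} places the rectangles in the grid without overlaps, with rotations allowed. Thus the packings of a valid selection are perfect games. Following~\cite{GHS}, we describe a packing by variables $x_{t,i}$ and $y_{t,j}$, for $0\le i,j<n$, which state that rectangle $t$ uses column $i$ and row $j$, respectively. An \emph{encoding} is a CNF formula over these and any auxiliary variables, such that an assignment to the $x$ and $y$ variables extends to a model exactly when it describes a packing.

\emph{Unit propagation} starts from a set of assumed literals. It adds a literal $\ell$ whenever the formula has a clause $\ell\lor\lnot\ell_1\lor\dots\lor\lnot\ell_r$, with $r\ge0$, for which $\ell_1,\dots,\ell_r$ are already present. It reaches a \emph{conflict} if a clause is falsified or complementary literals appear.

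\begin{definition}
A \emph{collision} is a set $\{x_{s,i},y_{s,j},x_{t,i},y_{t,j}\}$ with $s\ne t$. An encoding \emph{detects collisions} if unit propagation from any collision reaches a conflict. It \emph{prevents collisions} if unit propagation from any three literals of a collision derives the negation of the fourth or reaches a conflict.
\end{definition}

Prevention implies detection. These properties are weak forms of propagation completeness and unit refutation completeness, respectively, since they concern only two rectangles and one cell. The encoding of~\cite{GHS} forbids overlaps through the $K(K-1)n$ clauses
\begin{equation}\label{eq:ghs}
\lnot x_{s,i}\lor\lnot x_{t,i}\lor c_{s,t},\qquad
\lnot y_{s,j}\lor\lnot y_{t,j}\lor\lnot c_{s,t}\qquad(s<t).
\end{equation}
It prevents collisions: two of the three given literals fix $c_{s,t}$, and then the other clause becomes unit.

\medskip\noindent\textbf{Organization.}
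The question we address is:
\begin{center}
\emph{how many clauses does unit propagation need to keep rectangles apart?}
\end{center}
Section~\ref{sec:arith} constructs valid selections with many perfect games, for a set of integers $n$ of density $1/4$. Section~\ref{sec:lower} proves that preventing collisions for these selections takes $\Omega(n^3)$ clauses (Theorem~\ref{thm:lower}), so \eqref{eq:ghs} is optimal for this task up to a constant factor. Section~\ref{sec:upper} shows that collisions can be detected with $(K^2+Kn)\,n^{o(1)}$ clauses for every instance (Theorem~\ref{thm:upper}). For $K=\Theta(n)$, we know of no earlier superquadratic lower bound for prevention, and of no earlier $O(n^{3-\varepsilon})$ upper bound for detection.

\section{Arithmetic Results}\label{sec:arith}

An instance with no packing is encoded by the empty clause, and one with a unique packing by $2Kn$ unit clauses. A cubic lower bound therefore requires an instance in which the rectangles can move. The following definition, illustrated in Figure~\ref{fig:flex}, specifies the movement we need.

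\begin{definition}\label{def:flex}
An instance is \emph{$(p,w)$-flexible} if there are disjoint sets $A,B\subseteq[K]$ of size $p$, a \emph{window} of columns $i_0,\dots,i_0+w$, and a row $j_t$ for each $t\in B$, such that the following packings exist. In all of them, every $t\in B$ uses row $j_t$.
\begin{enumerate}
\item A packing $\Pi_0$ in which every rectangle of $A\cup B$ uses all the window columns.
\item For each $s\in A$, $t\in B$, and $i_0\le i<i_0+w$, a packing $\Pi_{s,t,i}$ in which $s$ uses row $j_t$. Among the window columns, $s$ uses exactly those up to $i$, rectangle $t$ uses exactly those after $i$, and every other rectangle of $A\cup B$ uses all of them.
\end{enumerate}
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.43]
\foreach \o in {0,14}{
  \fill[gray!20] (\o+4,0) rectangle (\o+8,4);
  \draw[gray!60] (\o,0) grid (\o+12,4);}
\draw[fill=orange!50] (4,3) rectangle node{$s$} (8,4);
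\draw[fill=orange!50] (4,2) rectangle (8,3);
\draw[fill=cyan!40] (4,1) rectangle node{$t$} (8,2);
\draw[fill=cyan!40] (4,0) rectangle (8,1);
\draw[fill=orange!50] (18,2) rectangle (22,3);
\draw[fill=orange!50] (16,1) rectangle node{$s$} (20,2);
\draw[fill=cyan!40] (20,1) rectangle node{$t$} (24,2);
\draw[fill=cyan!40] (18,0) rectangle (22,1);
\node at (6,-0.9) {$\Pi_0$};
\node at (20,-0.9) {$\Pi_{s,t,5}$};
\end{tikzpicture}
\caption{A $(2,3)$-flexible instance, with window $4,\dots,7$.}
\label{fig:flex}
\end{figure}

Let us call $n$ \emph{balanced} if $0.3\le\gamma(n)/K(n)\le0.55$.

\begin{lemma}\label{lem:density}
The balanced integers have natural density $1/4$.
\end{lemma}

\begin{proof}
Let $\xi>0$ satisfy $\xi(\xi+1)/2=n^2$. Then $K(n)=\lfloor\xi\rfloor$ and $\gamma(n)=\frac12(\xi-K(n))(\xi+K(n)+1)$. Hence $\gamma(n)/K(n)$ is the fractional part of $\xi$ plus $O(1/n)$. As $\xi=\sqrt2\,n-\frac12+O(1/n)$, the lemma follows from the equidistribution of $\sqrt2\,n$ modulo $1$.
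\end{proof}

\begin{theorem}[Flexible games]\label{thm:flex}
For every sufficiently large balanced $n$, some valid selection for the $n\times n$ grid is $(\lfloor n/500\rfloor,\lfloor n/30\rfloor)$-flexible.
\end{theorem}

The obstacle is that a perfect game has no free space to move into. We will set the earliest turns aside and use them as filler once everything else has been placed. This relies on a theorem of Chen, Fu, Wang, and Zhou, which extends one of Ma, Zhou, and Zhou~\cite{MZZ}.

\begin{proposition}[\cite{CFWZ}]\label{prop:cfwz}
Let $m_1\ge\dots\ge m_r$ be positive integers with sum $T_k$ and $m_{r-1}\ge k$. Then $\{1,\dots,k\}$ can be partitioned into sets with sums $m_1,\dots,m_r$.
\end{proposition}

\begin{lemma}\label{lem:fill}
Let $0\le g\le\mu$. Use strips of height $1$ on turns $1,\dots,\mu$, and expand the last $g$ of these turns. These strips tile any family of disjoint holes of height $1$ whose lengths are at least $\mu+1$ and add up to $T_\mu+g$.
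\end{lemma}

\begin{proof}
Put $\delta=\mu+1-g$. The lengths of the strips form the set $\{1,\dots,\mu+1\}\setminus\{\delta\}$. Apply Proposition~\ref{prop:cfwz} with $k=\mu+1$ to the hole lengths followed by $\delta$. If the last part is not $\{\delta\}$, then $\delta$ lies in another part, and we exchange it with the whole last part. This preserves all sums, and the remaining parts fill the holes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
Write $K=K(n)$, $p=\lfloor n/500\rfloor$, and $w=\lfloor n/30\rfloor$, and define
\[
K_1=2n-2-K,\quad K_2=K-n+1,\quad \mu=K_2-20p,\quad g=\gamma(n)-K_2 .
\]
The ratios $K_1/n$, $K_2/n$, and $\mu/n$ tend to $0.5857\ldots$, $0.4142\ldots$, and $0.3742\ldots$. For large balanced $n$ we have $0.01n\le g\le0.364n\le\mu$. We divide the turns into four groups, and give separate rows to the first three.

\smallskip\noindent\textbf{(Group 1: $K_1<t\le K$.)}
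Pair turn $t$ with turn $2n-1-t$, and expand the odd one. The two areas are then even and add up to $2n$, so two rectangles of height $2$ with these areas fill two rows. There are $K_2$ pairs, which account for $2K_2$ rows and $K_2$ expansions.

\smallskip\noindent\textbf{(Group 2: $K_2<t\le K_1$.)}
Use a strip of length $t$. Since $K_1+K_2+1=n$, we can fill a row with each pair $t,n-t$. If $n$ is even, the strip of length $n/2$ gets its own row and is placed at the left end. This group takes $\lceil(K_1-K_2)/2\rceil$ rows.

\smallskip\noindent\textbf{(Group 3: $\mu<t\le K_2$.)}
Exactly $2p$ of these turns are multiples of $10$. Split those into sets $A$ and $B$ of size $p$. Each $t\in A\cup B$ gets a rectangle of width $t/10$ and height $10$, and its own band of ten rows. Each of the other $18p$ turns gets a strip of length $t$, placed at the left end of its own row. This group takes $38p$ rows.

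\smallskip\noindent\textbf{(Group 4: $t\le\mu$.)}
Use the strips of Lemma~\ref{lem:fill}, with $g$ expansions.

\smallskip
There are $K_2+g=\gamma(n)$ expansions, so the selection is valid. The first three groups take $(0.9902\ldots+o(1))n$ rows, so they fit in the grid.

Let $i_0=\lfloor n/2\rfloor$, and let $j_t$ be any row in the band of $t$. For $\Pi_0$, start every rectangle of $A\cup B$ at column $i_0$ of its own band. For $\Pi_{s,t,i}$, make two changes: move $s$ into the band of $t$ so that it ends at column $i$, and slide $t$ so that it starts at column $i+1$. The widths in $A\cup B$ lie between $0.037n$ and $0.042n$, whereas $w+1\le0.034n$. Hence the window columns are used as Definition~\ref{def:flex} requires.

In each of these placements, the rectangles of $A\cup B$ lie between columns $0.45n$ and $0.58n$, and two of them in the same band are side by side with no gap. Therefore every maximal horizontal run of free cells in the grid has length at least $0.4n\ge\mu+1$. These runs have total length $T_\mu+g$, because the selection is valid. Lemma~\ref{lem:fill} completes each placement to a packing.
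\end{proof}

\section{Complexity Results}\label{sec:lower}

We begin with a simple bound that needs no assumption on propagation.

\begin{proposition}\label{prop:trivial}
If an instance has a packing, then each of its encodings has at least $2Kn$ clauses.
\end{proposition}

\begin{proof}
Fix a model. Flipping one variable $x_{t,i}$ or $y_{t,j}$ changes the area described for rectangle $t$, so it falsifies some clause. The only true literal of that clause in the model is on the flipped variable. Thus the $2Kn$ variables give distinct clauses.
\end{proof}

Preventing collisions can cost a further factor of order $K$.

\begin{theorem}[Prevention]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For every sufficiently large balanced $n$, there is a valid selection for the $n\times n$ grid such that every encoding that prevents collisions has at least $10^{-7}n^3$ clauses.
\item For all $n\ge6$ and $4\le K\le n$, there is an instance with $K$ rectangles such that every encoding that prevents collisions has at least $\lfloor K/2\rfloor^2(\lfloor n/3\rfloor-1)$ clauses.
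\end{enumerate}
\end{theorem}

To see why one might expect this, note that the first family of clauses in~\eqref{eq:ghs} computes the Boolean matrix product $\bigvee_i(x_{s,i}\land x_{t,i})$. Monotone circuits for that product have cubic size, by the work of Paterson~\cite{Pat} and of Mehlhorn and Galil~\cite{MG}. Moreover, Bessiere et al.~\cite{BKNW} showed that monotone circuits simulate unit propagation.

These results motivate our proof, but they do not imply the theorem. The simulation loses a factor equal to the number of variables, and an encoding only has to accept those matrices that come from packings. We instead work with the clauses directly, and find a separate clause for each packing $\Pi_{s,t,i}$.

\begin{lemma}\label{lem:count}
Let $p\ge2$ and $w\ge1$. If an encoding of a $(p,w)$-flexible instance prevents collisions, then it has at least $p^2w$ clauses.
\end{lemma}

\begin{proof}
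Let $\Lambda=A\times B\times\{i_0,\dots,i_0+w-1\}$, and call the last coordinate of a triple its \emph{level}. Fix a model $\alpha_0$ that describes $\Pi_0$, and a model $\alpha_\omega$ that describes $\Pi_\omega$ for each $\omega\in\Lambda$. For any literal $\ell$, define
\[
N(\ell)=\{\omega\in\Lambda : \ell\text{ is false in }\alpha_\omega\}.
\]
For $s\in A$, $t\in B$, and a window column $i$, Definition~\ref{def:flex} gives $N(y_{t,j_t})=\varnothing$ and
\[
N(x_{s,i})=\{(s,t',k)\in\Lambda : k<i\},\qquad
N(x_{t,i})=\{(s',t,k)\in\Lambda : k\ge i\}.
\]

Fix a complete run of unit propagation from $x_{s,i}$, $x_{t,i}$, and $y_{t,j_t}$. Let $D(s,t,i)$ list its literals in order, starting with the three assumptions. Any model of the assumptions satisfies every literal of the run. Applied to $\alpha_0$, this shows that there is no conflict and that all of $D(s,t,i)$ is true in $\alpha_0$. Applied to the models $\alpha_\omega$, it shows that
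\begin{equation}\label{eq:sound}
N(\ell)\subseteq N(x_{s,i})\cup N(x_{t,i})\qquad\text{for all }\ell\in D(s,t,i).
\end{equation}

Since the encoding prevents collisions, $\lnot y_{s,j_t}$ belongs to $D(s,t,i)$ for every window column $i$. Taking $i=i_0$ and $i=i_0+w$ in~\eqref{eq:sound}, we see that $N(\lnot y_{s,j_t})$ contains only triples of the form $(s,t,k)$. By Definition~\ref{def:flex}, it contains all such triples.

Say that the pair $(s,t)$ \emph{owns} a literal $\ell$ if $N(\ell)$ is nonempty, all its triples of minimum level have first coordinate $s$, and all its triples of maximum level have second coordinate $t$. A literal has at most one owner, and $(s,t)$ owns $\lnot y_{s,j_t}$.

\begin{claim}\label{cl:foreign}
Let $(s,t,i)\in\Lambda$, and let $\ell\in D(s,t,i)$ be false in $\alpha_{s,t,i}$. If $(s,t)$ does not own $\ell$, then $(s',t,i)\in N(\ell)$ for some $s'\ne s$.
\end{claim}

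\begin{proof}[Proof of Claim~\ref{cl:foreign}]
We have $(s,t,i)\in N(\ell)$, so the maximum level in $N(\ell)$ is at least $i$. By~\eqref{eq:sound}, all triples of that level have second coordinate $t$. Since $(s,t)$ does not own $\ell$, some triple $(s',t',k)\in N(\ell)$ of minimum level has $s'\ne s$. Now~\eqref{eq:sound} gives $t'=t$ and $k\ge i$, and minimality gives $k=i$.
\end{proof}

For $\omega=(s,t,i)\in\Lambda$, let $\ell_\omega$ be the first literal of $D(\omega)$ that is owned by $(s,t)$ and false in $\alpha_\omega$. It exists because $\lnot y_{s,j_t}$ has both properties. It is not an assumption: $x_{s,i}$ and $y_{t,j_t}$ are true in $\alpha_\omega$, and $x_{t,i}$ has no owner since $|A|\ge2$. Hence it was derived from a clause
\[
C_\omega=\ell_\omega\lor\lnot\ell_1\lor\dots\lor\lnot\ell_r,
\]
where $\ell_1,\dots,\ell_r$ precede it in $D(\omega)$. It suffices to prove that these $p^2w$ clauses are distinct.

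The literal $\ell_\omega$ is the only literal of $C_\omega$ that is true in $\alpha_0$. So $C_\omega$ determines $\ell_\omega$, its owner $(s,t)$, and the set $\{\ell_1,\dots,\ell_r\}$. It remains to rule out $C_{s,t,i}=C_{s,t,i'}$ with $i<i'$.

Suppose this equality holds, and put $\omega=(s,t,i)$. The model $\alpha_\omega$ satisfies $C_\omega$ and falsifies $\ell_\omega$, so it falsifies some $\ell_m$ with $1\le m\le r$. By the choice of $\ell_\omega$, the pair $(s,t)$ does not own $\ell_m$. Claim~\ref{cl:foreign} then gives $(s',t,i)\in N(\ell_m)$ with $s'\ne s$. This triple is in neither $N(x_{s,i'})$ nor $N(x_{t,i'})$. But $\ell_m$ also belongs to $D(s,t,i')$, which contradicts~\eqref{eq:sound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (1) follows from Theorem~\ref{thm:flex} and Lemma~\ref{lem:count}, since $500^2\cdot30<10^7$. For part (2), take $K$ strips of length $h=\lfloor n/3\rfloor$, each in its own row and occupying the window $h,\dots,2h-1$. Two strips can meet between any two consecutive window columns without leaving the grid, as in Figure~\ref{fig:flex}. So the instance is $(\lfloor K/2\rfloor,h-1)$-flexible, and Lemma~\ref{lem:count} applies.
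\end{proof}

\section{Detecting Collisions with Fewer Clauses}\label{sec:upper}

If nothing is required of propagation, one can convert the coordinates to binary and compare all pairs of rectangles. For $K=O(n)$ this standard approach takes $O(n^2\log n)$ clauses. However, a collision specifies just one cell of each of two rectangles, and in general this does not determine the bits to be compared. We show that almost the same size can still be achieved.

\begin{theorem}[Detection]\label{thm:upper}
Every instance with $K$ rectangles and $n\ge4$ has an encoding that detects collisions and consists of at most
\[
(K^2+Kn)\cdot2^{O(\sqrt{\log n\log\log n})}
\]
clauses, each with at most three literals. It can be constructed in time polynomial in $K$ and $n$.
\end{theorem}

The idea is to cut the grid into $q\times q$ blocks, mark the blocks met by two rectangles, and clear the marks recursively. A separate recursive call for each block would be too expensive. Instead, one call treats many blocks at once by superimposing all the block rows, or all the block columns, and comparing only rectangles that share a marked block.

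Superimposing can create false alarms, because a rectangle may carry marks in several block rows. We will show that, in any packing, a small fixed family of calls clears enough marks that $O(\log q)$ repetitions clear them all. This repeated filtering with one-sided errors is inspired by the set disjointness protocol of H{\aa}stad and Wigderson~\cite{HW}. The calls are chosen by a superimposed code in the sense of Kautz and Singleton~\cite{KS}.

\subsection{The geometry of marked blocks}\label{sec:geom}

Let $q=2^\kappa$ with $\kappa\ge1$, and consider a grid with $W$ columns and $H$ rows, where $W$ and $H$ are powers of $q$. Split the columns into $q$ equal intervals, called \emph{block columns}. If $W=1$, use a single block column. Define \emph{block rows} in the same way, and number both from $0$. A \emph{line} is a block row or a block column, and the \emph{block} $(u,v)$ is the intersection of block column $u$ and block row $v$.

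Fix a family of pairwise disjoint rectangles in this grid. A block is \emph{solid} if one of them contains it. A rectangle \emph{spans} a block horizontally if it meets the block and uses all of its columns, and vertically if it meets the block and uses all of its rows. If a block is spanned in both directions, the two spanning rectangles intersect, so they coincide and the block is solid. Thus each non-solid block has exactly one of three types: \emph{horizontal} if it is spanned horizontally, \emph{vertical} if it is spanned vertically, and \emph{plain} otherwise.

We partition the non-solid blocks into \emph{segments}. A horizontal segment is a maximal run of horizontal blocks in a block row, a vertical segment is a maximal run of vertical blocks in a block column, and each plain block is a segment by itself. The \emph{tips} of a horizontal segment are the at most two blocks immediately to its left and right. Those of a vertical segment are immediately above and below it, and a plain segment has none. Two distinct segments are \emph{neighbors} if some rectangle meets both. Figure~\ref{fig:seg} shows an example.

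\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\fill[orange!40] (0,0) rectangle (5,0.5);
\fill[cyan!30] (0,0.5) rectangle (2.5,4);
\fill[green!25] (2.5,0.5) rectangle (5,2.5);
\fill[violet!25] (2.5,2.5) rectangle (5,4);
\draw[gray,dashed] (0,0) grid (5,4);
\draw[very thick] (0,0) rectangle (5,1);
\draw[very thick] (2,1) rectangle (3,4);
\draw[very thick] (3,2) rectangle (5,3);
\node at (2.5,0.5) {$\star$};
\node at (2.5,2.5) {$\star$};
\end{tikzpicture}
\caption{Four rectangles on a grid of blocks. The three segments are outlined, their tips are starred, and the blocks outside the segments are solid.}
\label{fig:seg}
\end{figure}

\begin{lemma}\label{lem:line}
Let $\sigma$ and $\sigma'$ be neighbors, and let $b\in\sigma$ be a block that is not a tip of $\sigma'$. Then some line contains $\sigma'$ and avoids $b$.
\end{lemma}

\begin{proof}
If $\sigma'$ is plain, it is a single block different from $b$, so its block row or its block column works. By symmetry, we may now assume that $\sigma'$ is horizontal. Suppose that its block row contains $b$.

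Let $R$ be a rectangle that meets $\sigma$ and a block $b'\in\sigma'$. Since $b'$ is not spanned vertically, $R$ does not use all the rows of this block row. Therefore any block of this block row that lies strictly between two blocks met by $R$ is horizontal. If $\sigma$ were horizontal, this would join $\sigma$ and $\sigma'$ into one run. So $\sigma$ lies in the block column of $b$. Then $R$ meets both the block column and the block row of $b$, and hence meets $b$. All blocks between $b$ and $b'$ thus belong to $\sigma'$, which makes $b$ a tip of $\sigma'$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sparse}
Among any $m$ segments there are at most $54m$ pairs of neighbors.
\end{lemma}

\begin{proof}
A rectangle uses at most two block rows only partially, and likewise at most two block columns. It meets at most four blocks for which both are partial. The other non-solid blocks it meets form at most two runs of horizontal blocks and two runs of vertical blocks. So each rectangle meets at most eight segments.

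We now use the sampling argument of Clarkson and Shor~\cite{CS}. For each of the $E$ pairs of neighbors, fix a \emph{witness} rectangle that meets both. Sample each of the $m$ segments independently with probability $1/8$. A pair \emph{survives} if its two segments are exactly the sampled segments met by its witness. This has probability at least $8^{-2}(7/8)^6$.

Surviving pairs have distinct witnesses. Join the two segments of each surviving pair by a shortest path of cells inside its witness. These paths are disjoint, and their inner cells avoid all sampled segments. Hence the graph of surviving pairs is a minor of the grid graph, and so is planar. It therefore has at most three times as many edges as vertices. Taking expectations gives $E\cdot8^{-2}(7/8)^6\le3m/8$, so $E\le24(8/7)^6m\le54m$.
\end{proof}

Set $\Delta=648$ and $d=2\Delta^2$.

\begin{definition}\label{def:iso}
Let $S$ be a set of non-solid blocks, and let $b\in S$ lie in the segment $\sigma$. We call $b$ \emph{isolable in $S$} if the blocks of $S$ that belong to neighbors of $\sigma$ can be covered by at most $d$ lines, all avoiding $b$.
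\end{definition}

\begin{lemma}\label{lem:peel}
Let $\rho=4\kappa+2$, and let $S_0\supseteq S_1\supseteq\dots\supseteq S_\rho$ be sets of non-solid blocks. Suppose that, for each $r<\rho$, no block isolable in $S_r$ belongs to $S_{r+1}$. Then $S_\rho=\varnothing$.
\end{lemma}

\begin{proof}
There are at most $2^{2\kappa}$ segments. It is therefore enough to show that if $S_r$ meets $m$ segments, then $S_{r+2}$ meets at most $m/2$. Call these $m$ segments \emph{live}. A live segment is \emph{crowded} if it has more than $\Delta$ live neighbors, and \emph{quiet} otherwise. By Lemma~\ref{lem:sparse}, at most $108m/\Delta=m/6$ segments are crowded.

Let $\sigma$ be quiet. If $b\in\sigma\cap S_r$ is not a tip of a live neighbor of $\sigma$, then Lemma~\ref{lem:line} covers those neighbors by at most $\Delta$ lines avoiding $b$. So $b$ is isolable in $S_r$. It follows that every quiet segment has at most $2\Delta$ blocks in $S_{r+1}$.

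Now suppose that $\sigma$ is quiet and that $b\in\sigma\cap S_{r+1}$ is not a tip of a crowded segment. By Lemma~\ref{lem:line}, each crowded neighbor of $\sigma$ is covered by one line avoiding $b$. Each quiet neighbor has at most $2\Delta$ blocks in $S_{r+1}$, and each of these blocks lies on a line avoiding $b$. This uses at most $2\Delta^2=d$ lines in total, so $b$ is isolable in $S_{r+1}$.

Consequently, a segment that meets $S_{r+2}$ is crowded or contains a tip of a crowded segment. There are at most $m/6+2m/6=m/2$ such segments.
\end{proof}

\subsection{A recursive collision detector}

A \emph{monotone circuit} consists of constants and binary $\land$ and $\lor$ gates. Our circuits have inputs $x_{t,i}$ and $y_{t,j}$, for $t\in[K]$, $0\le i<W$, and $0\le j<H$. They also have inputs $e_{st}=e_{ts}$, for $s\ne t$, which indicate the pairs to be compared. The inputs need not describe rectangles.

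Given values for the inputs, call a set $C\subseteq[K]$ \emph{safe} if
\begin{itemize}
\item $e_{st}=0$ for all $s\in C$ and $t\notin C$, and
\item there are pairwise disjoint, possibly empty, rectangles $R_t$ for $t\in C$, such that $x_{t,i}=y_{t,j}=1$ implies $(i,j)\in R_t$.
\end{itemize}

\begin{definition}
A \emph{$(W,H)$-detector} is a monotone circuit with these inputs and with outputs $z_1,\dots,z_K$, such that:
\begin{enumerate}
\item[(D1)] if $e_{st}=x_{s,i}=y_{s,j}=x_{t,i}=y_{t,j}=1$, then $z_s=z_t=1$;
\item[(D2)] if $C$ is safe, then $z_t=0$ for all $t\in C$.
\end{enumerate}
\end{definition}

Condition (D2) places no restriction on the coordinates of indices outside $C$. This is what lets a recursive call be useful in one part of the grid while it raises false alarms in another.

\begin{lemma}\label{lem:detector}
There is a number $M=(\kappa+1)^{O(1)}$ such that, for all powers $W$ and $H$ of $q$, some $(W,H)$-detector has
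\[
O\bigl(M^{1+\log_q(WH)}\,q^2K(K+W+H)\bigr)
\]
gates. The implied constants are absolute.
\end{lemma}

\begin{proof}
Let $\mathcal U$ consist of the subsets of $\{0,\dots,q-1\}$ obtained by prescribing at most $d$ binary digits. Then $|\mathcal U|\le(2\kappa+1)^d$. Given a number $u$ and at most $d$ other numbers, some member of $\mathcal U$ contains $u$ and none of the others: prescribe one distinguishing digit of $u$ for each. A \emph{probe} is the set of blocks whose indices lie in $U\times V$, for some $U,V\in\mathcal U$. Thus, given a block $b$ and at most $d$ lines avoiding it, some probe contains $b$ and is disjoint from those lines.

We build the detector by induction on $WH$. For $s\in[K]$ and a block $b$ with column set $I$ and row set $J$, compute
\[
o_{s,b}=\Bigl(\bigvee_{i\in I}x_{s,i}\Bigr)\land\Bigl(\bigvee_{j\in J}y_{s,j}\Bigr),
\qquad
a^0_{s,b}=o_{s,b}\land\bigvee_{t\ne s}(e_{st}\land o_{t,b}).
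\]
The values $a^0_{s,b}$ are the initial marks. We update them in rounds $r=0,\dots,\rho-1$, where $\rho=4\kappa+2$. In round $r$, for each probe $P$, compute
\[
e^P_{st}=e_{st}\land\bigvee_{b\in P}(a^r_{s,b}\land a^r_{t,b}),
\]
and make the following calls, each to a fresh copy of a smaller detector.
\begin{itemize}
\item \textbf{(Row call)} If $H>1$, apply a $(W,H/q)$-detector to $e^P$, $x$, and
\[
y^P_{t,j}=\bigvee_{b=(u,v)\in P}\bigl(a^r_{t,b}\land y_{t,\,vH/q+j}\bigr)\qquad(0\le j<H/q).
\]
\item \textbf{(Column call)} If $W>1$, apply a $(W/q,H)$-detector to $e^P$, $y$, and
\[
x^P_{t,i}=\bigvee_{b=(u,v)\in P}\bigl(a^r_{t,b}\land x_{t,\,uW/q+i}\bigr)\qquad(0\le i<W/q).
\]
\end{itemize}
Let $z^{r,P}_t$ be the conjunction of the $t$-th outputs of these calls. In the base case $W=H=1$ there are no calls, and $z^{r,P}_t=1$. The new marks and the final outputs are
\[
a^{r+1}_{t,b}=a^r_{t,b}\land\bigwedge_{P\ni b}z^{r,P}_t,
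\qquad
z_t=\bigvee_b a^\rho_{t,b}.
\]

\begin{claim}\label{cl:d1}
The circuit satisfies (D1).
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:d1}]
Let $b$ be the block containing $(i,j)$, so that $a^0_{s,b}=a^0_{t,b}=1$. Suppose that $a^r_{s,b}=a^r_{t,b}=1$, and let $P$ be a probe containing $b$. Then $e^P_{st}=1$. Both $s$ and $t$ claim the cell $(i,j\bmod(H/q))$ in the row call, and the cell $(i\bmod(W/q),j)$ in the column call, whenever these calls are made. By (D1) for the smaller detectors, $z^{r,P}_s=z^{r,P}_t=1$. Both marks therefore survive every round.
\end{proof}

\begin{claim}\label{cl:d2}
The circuit satisfies (D2).
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:d2}]
Let $C$ be safe, and apply the definitions of Section~\ref{sec:geom} to the rectangles $R_t$ with $t\in C$. Put
\[
S_r=\{b : a^r_{t,b}=1\text{ for some }t\in C\}.
\]
These sets decrease with $r$. If $t\in C$ and $a^r_{t,b}=1$, then $R_t$ meets $b$. Moreover, as $e_{st}=0$ between $C$ and its complement, every block of $S_0$ is met by two of the rectangles, and so is not solid. By Lemma~\ref{lem:peel}, it suffices to show that a block $b$ isolable in $S_r$ is absent from $S_{r+1}$.

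Let $\sigma$ be the segment of $b$. The construction is symmetric in rows and columns, so we may assume that $\sigma$ is horizontal or plain. It then lies in a single block row $v$. We have $H>1$, since otherwise any rectangle meeting $b$ would span it vertically. Choose a probe $P$ that contains $b$ and avoids the lines given by Definition~\ref{def:iso}. Let $C'=\{t\in C : R_t\text{ meets }\sigma\}$. Then
\begin{equation}\label{eq:confined}
t\in C',\quad b'\in P,\quad a^r_{t,b'}=1\quad\Longrightarrow\quad b'\in\sigma .
\end{equation}
Indeed, such a block $b'$ belongs to $S_r$ and is met by $R_t$. So it lies in $\sigma$ or in a neighbor of $\sigma$, and the choice of $P$ excludes the latter.

We check that $C'$ is safe for the row call of $P$. If $s\in C'$ and $e^P_{st}=1$, then $e_{st}=1$, so $t\in C$. Also $a^r_{s,b'}=a^r_{t,b'}=1$ for some $b'\in P$. By~\eqref{eq:confined} applied to $s$, we get $b'\in\sigma$, and hence $t\in C'$. For the second condition, take the pairwise disjoint rectangles
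\[
R'_t=\{(i,j) : 0\le j<H/q,\ (i,vH/q+j)\in R_t\}\qquad(t\in C').
\]
If $t\in C'$ and $x_{t,i}=y^P_{t,j}=1$, then~\eqref{eq:confined} gives $y_{t,\,vH/q+j}=1$, and so $(i,j)\in R'_t$.

By (D2) for the smaller detector, $z^{r,P}_t=0$ for all $t\in C'$. Every $t\in C$ with $a^r_{t,b}=1$ belongs to $C'$, and therefore $b\notin S_{r+1}$.
\end{proof}

Finally, the circuit makes at most $M=2\rho(2\kappa+1)^{2d}$ calls. Outside them it has $O(Mq^2K(K+W+H))$ gates. Each call divides $WH$ by $q$, so the recursion tree has at most $2M^{\log_q(WH)}$ nodes. Multiplying these two bounds proves the lemma.
\end{proof}

\subsection{From the detector to an encoding}

The last step is the standard translation of monotone circuits into clauses, as in~\cite{BKNW}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\kappa=\lceil\sqrt{\log_2n\,\log_2\log_2n}\,\rceil$ and $\lambda=\lceil\log_qn\rceil$, and let $W=H=q^\lambda\le qn$. Then $\lambda\log M=O(\kappa)$, so Lemma~\ref{lem:detector} gives a detector with $(K^2+Kn)2^{O(\kappa)}$ gates. Set every input $e_{st}$ to $1$, and set the inputs for rows and columns outside the $n\times n$ grid to $0$.

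Introduce a variable for each gate, and fix the constants by unit clauses. For a gate $f=f_1\land f_2$, add the clause $\lnot f_1\lor\lnot f_2\lor f$. For a gate $f=f_1\lor f_2$, add $\lnot f_1\lor f$ and $\lnot f_2\lor f$. For each $t$, add the unit clause $\lnot z_t$.

We must also require that the variables $x_{t,i}$ and $y_{t,j}$ describe a rectangle with the right dimensions. A Boolean circuit of size $O(n)$ checks this by counting the ones, and the maximal runs of ones, in both vectors. Its Tseitin translation, with the output asserted, has $O(n)$ clauses of at most three literals for each $t$.

If the $x$ and $y$ variables describe a packing, then $[K]$ is safe. By (D2), assigning each gate its value satisfies all clauses. Now assume the four literals of a collision. By induction along the circuit, unit propagation derives every gate that evaluates to $1$ when these four inputs are $1$ and all other $x$ and $y$ inputs are $0$. By (D1) this includes some $z_t$, which gives a conflict. In particular, no model contains a collision, so every model describes a packing.

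The formula is therefore an encoding that detects collisions. Every step of its construction is explicit and takes time polynomial in $K$ and $n$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For the worst valid selection on a large balanced grid, we have shown that (i) preventing collisions takes $\Theta(n^3)$ clauses, by Theorem~\ref{thm:lower} and the encoding of~\cite{GHS}, and (ii) detecting them takes $n^{2+o(1)}$ clauses, by Theorem~\ref{thm:upper} and Proposition~\ref{prop:trivial}. Both statements are asymptotic. The constants in Theorem~\ref{thm:upper} are very large, and we make no claim that this encoding speeds up solvers on grids of practical size. We leave three questions open.
\begin{enumerate}
\item Can collisions among $O(n)$ rectangles be detected with $n^2(\log n)^{O(1)}$ clauses, or even with $O(n^2)$?
\item Theorem~\ref{thm:lower} concerns one selection for each large balanced $n$. Does a cubic lower bound hold for every valid selection that has a packing?
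\item How many clauses are needed to detect collisions among $n$ boxes in an $n\times n\times n$ grid? Our proof of Lemma~\ref{lem:sparse} depends on planarity.
\end{enumerate}

\end{document}
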